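# THE ACCURACY OF BIPROPORTIONAL ESTIMATES UNDER INDEPENDENT DISTURBANCES

Claude

*Autonomous unpublished manuscript*

## 1. ECONOMIC BACKGROUND

The biproportional, or RAS, method estimates an unobserved table of transactions $X$ by scaling the rows and columns of an earlier table $A$ until it has the row and column totals of $X$. Bacharach [1] determined when the resulting matrix $B$ exists, and proved that it is unique and that the usual iteration converges to it. These theorems do not say whether $B$ is a good estimate. As he observed, the fit cannot tell us, since it is always perfect. He also drew a warning from the Belgian experiments of Paelinck and Waelbroeck [15]: departures from biproportionality in a few cells had induced compensating errors in others.

The present paper bounds these compensating errors. Suppose that the cells $x_{ij}$ are independent and nonnegative, with means $\mu_{ij}=r_ia_{ij}s_j$. If there were no disturbances we should have $B=\mu$. Let $\rho$ be the expected information divergence of $B$ from $\mu$, per unit of expected total flow. Let $\delta$ be the corresponding quantity for the observed margins, averaged over the two margins. We prove that

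$$\delta\le\rho\le13\,\delta+35\sqrt\delta .\tag{1}$$

Thus, in divergence, *the whole estimated matrix is consistent if and only if its margins are*. No condition is placed on the order of the matrix, its zeros, the sizes of its elements and multipliers, or the distributions of the independent disturbances. Bacharach's boundary solutions are included.

The square root in (1) cannot be improved, and independence cannot simply be dropped. With constants depending only on $k$, the same theorem holds for the proportional fitting of any $k$ marginal tables of a many-way array [5].

Earlier guarantees rely on the problem being well conditioned. Stability estimates for scaling, such as those of Eckstein and Nutz [7] and those used by Duan, Lyu and Powell [6], have constants that depend on bounds or regularity for $\log a_{ij}$. Landa [12], who places the noise in $A$, needs elements bounded above and away from zero. Haberman [10] gives an asymptotic theory of sparse frequency tables under regularity conditions.

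Closest to our question are Chang, Koehler, Qu, Leskovec and Ugander [2], who study the above model with Poisson cells. They bound the error in the multipliers, assuming that the true and estimated log multipliers are bounded. Their estimate grows exponentially with that bound and deteriorates as $A$ approaches disconnection. They explain why such dependence is necessary for the multipliers. We show that none is needed for the matrix.

Inequality (1) cannot come from a deterministic stability estimate, since an arbitrarily small relative change in the margins can alter a large table by half its total. Our argument is instead that the margins of independent zero–one variables carry, on average, only a bounded amount of information per row or column about the individual variables. This is proved in Section 3. Section 4 passes to arbitrary distributions by cutting each disturbance into zero–one layers. Section 5 derives the exact order of the risk for Poisson tables, a criterion for consistency under proportional disturbances, and error bounds for Leontief forecasts and for single cells. We have not tried to optimize the numerical constants.

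## 2. THE MODEL AND THE ESTIMATE

A *table* is a nonnegative array indexed by a finite set of cells $e$. We are given $k\ge2$ partitions of the cells, whose classes we call *lines*. Every cell lies on $k$ lines, and there are $L$ lines in all. For an $m\times n$ matrix the lines are the rows and columns, so $k=2$ and $L=m+n$. The total of a table $Y$ on a line $\ell$ is written $Y_\ell$.

For numbers $x,y\ge0$ put

$$D(x\|y)=x\log(x/y)-x+y,$$

with $D(0\|y)=y$, and $D(x\|0)=\infty$ for $x>0$. The divergence of two tables is the sum over their cells. Logarithms are natural.

DEFINITION. The *model* $\mathcal M$ generated by a fixed table $A$ is the closure of the set of tables $(a_e\prod_{\ell\ni e}r_\ell)$ with positive multipliers $r_\ell$.

Throughout, $X$ is a random table whose cells are independent, have finite means $\mu_e$, and vanish where $A$ does. We put $N=\sum_e\mu_e$ and suppose $N>0$. The hypothesis $\mu\in\mathcal M$ will be stated when it is needed.

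DEFINITION. The *estimate* $B$ is the table minimizing $D(Y\|A)$ among tables $Y$ with the line totals of $X$.

Since $X$ is a competitor with finite divergence, $B$ exists and is unique. It is the limit of the process that starts from $A$ and fits the $k$ margins proportionally in rotation (Csiszár [4, Theorem 3.2]). For matrices it is therefore Bacharach's solution, once lines with zero total have been set to zero.

The errors of the estimate and of the data are measured by

$$\rho=\frac1N\,E\,D(B\|\mu),\qquad \delta=\frac1{kN}\sum_\ell E\,D(X_\ell\|\mu_\ell).$$

We shall use the following property of $B$. If $Y$ has the line totals of $X$, then

$$D(B\|\Lambda)\le D(Y\|\Lambda)\qquad\text{for every }\Lambda\in\mathcal M.\tag{2}$$

Indeed, when $\Lambda$ has positive multipliers, $D(Y\|\Lambda)$ and $D(Y\|A)$ differ by a function of the line totals alone. The general case follows because, for fixed $Y$, the map $\Lambda\mapsto D(Y\|\Lambda)$ is continuous into $[0,\infty]$.

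We also recall some standard facts; see [3] for background. The log-sum inequality says that $D(\int x\,\|\int y)\le\int D(x\|y)$, and likewise for sums. For $y>0$ we have

$$\frac{3(x-y)^2}{2x+4y}\le D(x\|y)\le\frac{(x-y)^2}{y}.\tag{3}$$

The expected total of $B$ is $N$, so (3) and the Cauchy–Schwarz inequality give

$$E\sum_e|b_e-\mu_e|\le N\sqrt{2\rho}.\tag{4}$$

Finally, if $P=\prod_eP_e$ is a product probability measure and $Q$ is a probability measure with marginals $Q_e$, their relative entropies satisfy

$$\sum_e\mathrm{KL}(Q_e\|P_e)\le\mathrm{KL}(Q\|P).\tag{5}$$

Write $H$ for entropy and $I$ for mutual information. Applied to conditional laws, (5) shows that $\sum_eI(W_e;S)\le I(W;S)$ whenever the components of $W$ are independent.

## 3. INFORMATION IN THE MARGINS

In this section the $W_e$ are independent zero–one variables with means $p_e$. The entropy of their line totals may be arbitrarily large compared with the number of lines. Their information about the variables taken one at a time cannot be.

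The proof reveals a random half of the variables, a device familiar from Montanari [14]. It then bounds a concentration probability by Fourier smoothing, in the manner of Esseen [8]. The same determinant appears in the upper and lower entropy bounds and cancels, which is why the conditioning of the problem plays no part.

LEMMA 1. *Let $S$ be the vector of totals of the $W_e$ on $L$ lines, each variable lying on at most $k$ of them. Then*

$$\sum_eI(W_e;S)\le(4+2\log k)L.$$

PROOF. Write $S=\sum_eW_e\chi_e$, where $\chi_e\in\{0,1\}^L$ indicates the lines through $e$. Put $w_e=p_e(1-p_e)$. The covariance matrix of $S$ is $C=\sum_ew_e\chi_e\chi_e^{\mathsf T}$. Let $C'$ be $C$ with $1/12$ added to each diagonal element.

Adding to $S$ an independent point uniform on the unit cube gives a vector with differential entropy $H(S)$ and covariance $C'$. The normal law maximizes entropy for given covariance, so

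$$H(S)\le\tfrac L2\log(2\pi\mathrm e)+\tfrac12\log\det C'.\tag{6}$$

For a set $R$ of variables let $S_R=\sum_{e\in R}W_e\chi_e$. Independence gives

$$\sum_{e\notin R}I(W_e;S)\le I\big((W_e)_{e\notin R};S\big)=H(S)-H(S_R).$$

Choose $R$ uniformly among all subsets. Averaging, we obtain

$$\tfrac12\sum_eI(W_e;S)\le H(S)-E_RH(S_R).\tag{7}$$

Let $\omega_R$ be the largest point probability of $S_R$. Then $H(S_R)\ge-\log\omega_R$, and hence $E_RH(S_R)\ge-\log E_R\omega_R$. To estimate this mean, note that

$$|1-p_e+p_e\mathrm e^{\mathrm it}|=\sqrt{1-2w_e(1-\cos t)}\le1-w_e(1-\cos t).$$

Fourier inversion, followed by averaging over $R$, therefore gives

$$E_R\omega_R\le(2\pi)^{-L}\int_{[-\pi,\pi]^L}\Phi(\theta)\,d\theta,\qquad
\Phi(\theta)=\prod_e\Big(1-\frac{w_e}2\big(1-\cos(\chi_e\cdot\theta)\big)\Big).$$

Now $\Phi$ is the characteristic function of $T=\sum_eT_e\chi_e$, where the independent $T_e$ equal $1$ or $-1$ with probability $w_e/4$ each and are otherwise zero. The bound just obtained is thus $P(T=0)$.

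Let $Z$ be independent of $T$ and have $L$ independent coordinates with the triangular density $k(1-k|z|)_+$. Its characteristic function is nonnegative and equals one at the origin. Consequently

$$P(T=0)\le E\,\mathrm e^{\mathrm i\pi Z\cdot T}=E\,\Phi(\pi Z).$$

On the support of $Z$ we have $|\chi_e\cdot z|\le1$. Since $1-\cos\pi t\ge2t^2$ for $|t|\le1$, it follows there that $\Phi(\pi z)\le\exp(-z^{\mathsf T}Cz)$. Also $(1-k|t|)_+\le\exp(-t^2/12)$. Hence

$$E_R\omega_R\le k^L\int_{\mathbb R^L}\exp(-z^{\mathsf T}C'z)\,dz=k^L\pi^{L/2}(\det C')^{-1/2}.\tag{8}$$

Combining (6), (7) and (8) gives $\sum_eI(W_e;S)\le L\log(2\pi^2\mathrm ek^2)$, and $\log(2\pi^2\mathrm e)<4$. ∎

Lines whose total is usually zero should be charged less than a constant. For the rest of the paper put

$$\gamma=4+3\log k,\qquad g(x)=\begin{cases}x\log(\mathrm e/x),&0\le x\le1,\\ 1,&x\ge1,\end{cases}$$

with $g(0)=0$. For matrices, $\gamma<6.1$.

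LEMMA 2. *There are random numbers $y_e\in[0,1]$, determined by $W$ and $p$, which have the line totals of $W$, have means $p_e$, and satisfy*

$$E\sum_e\big[D(y_e\|p_e)+D(1-y_e\|1-p_e)\big]\le\gamma\sum_\ell g(p_\ell).$$

PROOF. Call a line *heavy* if $p_\ell\ge1$ and *light* otherwise. Let there be $L_1$ heavy lines. Divide the cells into two groups, the first consisting of those all of whose lines are heavy. Let $S'$ and $S''$ be the vectors of line totals of the two groups.

Put $y_e=E(W_e\mid S')$ in the first group and $y_e=E(W_e\mid S'')$ in the second. The totals and means are then as required. The expectation of the bracketed term is $I(W_e;S')$ or $I(W_e;S'')$, according to the group.

By Lemma 1, the first group contributes at most $(4+2\log k)L_1$. The second contributes at most $H(S'')\le\sum_\ell H(S''_\ell)$.

Comparison with a geometric law shows that a nonnegative integer variable of mean $x$ has entropy at most

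$$\log(1+b)+x\log(1+1/b)\qquad\text{for every }b>0.$$

On a heavy line take $b=k-1$, obtaining at most $\log k+x/(k-1)$. Each cell of the second group lies on at least one light line and at most $k-1$ heavy ones. The heavy lines therefore contribute at most

$$L_1\log k+\sum_{\ell\text{ light}}p_\ell .$$

On a light line with $p_\ell>0$ take $b=x=p_\ell$, obtaining at most $p_\ell\log(2\mathrm e/p_\ell)$. Both groups together thus contribute at most

$$\gamma L_1+\sum_{\ell\text{ light}}p_\ell\log(2\mathrm e^2/p_\ell)\le\gamma\sum_\ell g(p_\ell).\qquad∎$$

## 4. ACCURACY OF THE ESTIMATE

By (2), it suffices to exhibit some table which has the observed totals and is close to $\mu$. This table may depend on the unobserved cells and their distributions. We construct it by applying Lemma 2 at every height of the disturbances. Theorem 1 gives the resulting bound, without assuming that the model is correct. Theorem 2 expresses the bound in terms of the margins.

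For $t\ge0$ define

$$\nu_\ell^\pm(t)=\sum_{e\in\ell}P\big(\pm(x_e-\mu_e)>t\big),\qquad
J_\ell=\int_0^\infty\big[g(\nu_\ell^+(t))+g(\nu_\ell^-(t))\big]\,dt .$$

THEOREM 1. *If the cells of $X$ are independent, then for every $\Lambda\in\mathcal M$,*

$$E\,D(B\|\Lambda)\le D(\mu\|\Lambda)+\gamma\sum_\ell J_\ell.\tag{9}$$

*If the cells are sums of finitely many nonnegative parts, all independent, then (9) also holds with $\nu^\pm_\ell$ computed from the parts in place of the cells.*

PROOF. Let $W_e^\pm(t)$ indicate the event $\pm(x_e-\mu_e)>t$, and let $p_e^\pm(t)$ be its mean. For a fixed sign and height these variables are independent. Let $y_e^\pm(t)$ be given by Lemma 2. Its construction is measurable in $(p,W)$, so these functions are jointly measurable in $t$ and $X$.

Since $x_e\ge0$, the quantities $W_e^-(t)$, $p_e^-(t)$ and $y_e^-(t)$ vanish for $t\ge\mu_e$. Define

$$Y_e=\int_0^\infty y_e^+(t)\,dt+\int_0^{\mu_e}\big(1-y_e^-(t)\big)\,dt
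=\mu_e+\int_0^\infty\big(y_e^+(t)-y_e^-(t)\big)\,dt.\tag{10}$$

The first expression shows that $Y_e\ge0$. Replacing $y$ by $W$ in the second gives $x_e$, so $Y$ almost surely has the line totals of $X$. Replacing $y$ by $p$ gives $\mu_e$, so $EY=\mu$.

The log-sum inequality, applied to the first expression, yields

$$D(Y_e\|\mu_e)\le\int_0^\infty D(y_e^+\|p_e^+)\,dt+\int_0^{\mu_e}D(1-y_e^-\|1-p_e^-)\,dt.$$

Summing over cells and using Lemma 2, we find $E\,D(Y\|\mu)\le\gamma\sum_\ell J_\ell$.

We may assume that $D(\mu\|\Lambda)$ is finite. Since $EY=\mu$,

$$E\,D(Y\|\Lambda)=E\,D(Y\|\mu)+D(\mu\|\Lambda),$$

and (2) proves (9).

For the last assertion, make the same construction with each part treated as a cell. Then add the values of $Y$ belonging to the same original cell. This preserves line totals and does not increase the divergence. ∎

We can now prove the main result. Let $\sigma_\ell$ be the standard deviation of the observed total $X_\ell$, and let $\Sigma=\sum_\ell\sigma_\ell$. Infinite values of $\delta$ and $\Sigma$ are allowed.

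THEOREM 2. *If the cells of $X$ are independent and $\mu\in\mathcal M$, then*

$$\delta\le\rho\le k\gamma\big(\delta+\sqrt{8\delta}\big)\tag{11}$$

*and*

$$E\,D(B\|\mu)\le2\gamma\Sigma.\tag{12}$$

PROOF. Since $B_\ell=X_\ell$, the log-sum inequality shows that $D(B\|\mu)$ is at least the sum of $D(X_\ell\|\mu_\ell)$ over the lines of any one partition. Averaging over the partitions gives $\delta\le\rho$.

For the upper bounds we use the elementary inequality

$$g(x)\le ax+\mathrm e^{-a}\qquad(a,x\ge0).\tag{13}$$

Fix a line with $d=\mu_\ell>0$; the other lines have $J_\ell=0$. Put $\eta_e=x_e-\mu_e$. Let $P$ be the joint law of the cells on this line, and let $Q$ have density $X_\ell/d$ with respect to $P$. By independence, $Q_e$ has density $(d+\eta_e)/d$ with respect to $P_e$. Inequality (5) therefore reads

$$\sum_{e\in\ell}E\,D(d+\eta_e\|d)\le E\,D(X_\ell\|d).$$

For $\eta\ge-d$ we also have

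$$\int_0^{|\eta|}\log(1+t/d)\,dt\le D(d+\eta\|d).$$

This is an equality for $\eta\ge0$, and for $\eta<0$ it follows from $\log(1+z)\le-\log(1-z)$. Hence

$$\int_0^\infty\log(1+t/d)\,\big(\nu_\ell^+(t)+\nu_\ell^-(t)\big)\,dt\le E\,D(X_\ell\|d).$$

Take $a=(1+b)\log(1+t/d)$ in (13), where $b>0$, and integrate. We obtain

$$J_\ell\le(1+b)\,E\,D(X_\ell\|\mu_\ell)+2\mu_\ell/b.$$

As $\sum_\ell\mu_\ell=kN$, Theorem 1 with $\Lambda=\mu$ gives

$$\rho\le k\gamma\big((1+b)\delta+2/b\big).$$

The infimum over $b$ is the bound in (11).

For (12), independence gives $\int_0^\infty2t\,(\nu_\ell^++\nu_\ell^-)\,dt=\sigma_\ell^2$. If $0<\sigma_\ell<\infty$, taking $a=2t/\sigma_\ell$ in (13) yields $J_\ell\le2\sigma_\ell$. This inequality is trivial in the remaining cases, and Theorem 1 completes the proof. ∎

For $k=2$, (11) implies (1). If $\mu\notin\mathcal M$, the same proof bounds $E\,D(B\|\Lambda)$ for each $\Lambda\in\mathcal M$, with the additional term $D(\mu\|\Lambda)$. Random shocks that multiply whole rows or columns may be absorbed in the multipliers, the theorem being applied conditionally on them.

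Two examples mark the limits of the result. In both, the margins determine the table, so that $B=X$.

*The square root is necessary.* Let $0<t\le1$ and

$$A=\mu=\begin{pmatrix}1&t\\0&1\end{pmatrix}.$$

Let $x_{12}$ be $0$ or $2t$ with equal probability, the other cells being certain. Then $\rho=t\log2/(2+t)$, while $\delta\le t^2/2$ by (3). Thus $\rho\ge0.3\sqrt\delta$, with $\delta$ as small as we please. Since $\Sigma=2t$, the example also shows that (12) is sharp up to its constant.

*Independence cannot be dropped.* Let $A=\mu$ be the $n\times n$ matrix with ones on the diagonal and superdiagonal and zeros elsewhere. Number its positive cells $t=1,\dots,2n-1$ along the staircase. With a single fair random sign $\xi$, put

$$x_t=1+\xi(-1)^t\,\frac{\min(t,2n-t)}n .$$

Every line total is wrong by exactly $1/n$, so $\delta\le n^{-2}$. Nevertheless $\sum_t|x_t-1|=n>N/2$, and (4) gives $\rho>1/8$.

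## 5. SOME COROLLARIES

In this section the cells are independent and $\mu\in\mathcal M$. The first corollary is immediate from (11) and (4).

COROLLARY 1. *Along any sequence of problems with bounded $k$, we have $\rho\to0$ if and only if $\delta\to0$. In that case $N^{-1}E\sum_e|b_e-\mu_e|\to0$.*

This equivalence concerns divergence. We have not shown that, for arbitrary distributions, a small mean absolute error in the margins would alone suffice.

When flows are made up of small transactions, the total risk does not grow with their volume. For Poisson cells $B$ is the maximum likelihood estimate of $\mu$ in $\mathcal M$, and we obtain the order of its risk at every parameter value.

COROLLARY 2. *(i) If the cells are finite sums of independent transactions with values in $[0,h]$, then $E\,D(B\|\mu)\le2\gamma hL$.*

*(ii) If the cells are Poisson, then, for an absolute constant $c>0$,*

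$$\frac ck\sum_\ell g(\mu_\ell)\le E\,D(B\|\mu)\le\gamma\sum_\ell g(\mu_\ell)\le\gamma L.$$

*(iii) For Poisson cells and any $m\times n$ matrix $A$ without a zero row or column, every estimator has expected divergence at least $c(m+n)$ from some $\mu\in\mathcal M$. Thus $B$ is minimax within an absolute factor.*

PROOF. For (i), apply Theorem 1 to the transactions. Both $\nu_\ell^\pm(t)$ vanish for $t\ge h$, so $J_\ell\le2h$.

For (ii), first replace each cell by a sum of $q$ independent zero–one variables of mean $\mu_e/q$. Computed from these parts,

$$J_\ell\le g(\mu_\ell)+\max_e\mu_e/q .$$

As $q\to\infty$, the probability of each integer table tends to its Poisson probability. Fatou's lemma gives the upper bound.

For the lower bound let $U$ be Poisson with mean $d>0$. The function $E\,D(U\|d)$ is continuous and positive. It is asymptotic to $d\log(1/d)$ as $d\to0$. By the central limit theorem and Fatou's lemma, its lower limit as $d\to\infty$ is at least $1/2$. It is therefore at least $c\,g(d)$, and we apply $\delta\le\rho$.

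For (iii), suppose $m\ge n$. Fix the column multipliers, and choose the row multipliers independently so that each row has expected total $1$ or $4$ with equal probability. The observed row total is sufficient for this choice. The two Poisson laws overlap, so any estimate of the expected total lies on the wrong side of $2$ with probability bounded away from zero. Each such mistake costs a fixed positive divergence. Summing over rows, by the log-sum inequality, proves the assertion after decreasing $c$ if necessary. ∎

The remaining corollaries concern matrices. In economic tables it is natural for a disturbance to be proportional to its cell. Consistency then depends on how concentrated the rows and columns are. Put

$$K=\frac1{2N}\sum_\ell\Big(\sum_{e\in\ell}\mu_e^2\Big)^{1/2}.$$

This is the average, weighted by flow, of the square roots of their Herfindahl indices.

COROLLARY 3. *Let $x_{ij}=\mu_{ij}\xi_{ij}$, where the $\xi_{ij}$ are independent copies of a fixed nonnegative variable $\xi$ with mean one and variance $\sigma^2\in(0,\infty)$. Then $\rho\le25\sigma K$. Along any sequence of such problems, the following are equivalent:*

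$$K\to0,\qquad\rho\to0,\qquad N^{-1}E\sum_{i,j}|b_{ij}-\mu_{ij}|\to0.$$

PROOF. Here $\Sigma=2N\sigma K$, so (12) gives the bound and the first implication. The second is (4). Finally, symmetrization and Khinchine's inequality [13] give

$$E|X_\ell-\mu_\ell|\ge\frac{E|\xi-1|}{2\sqrt2}\Big(\sum_{e\in\ell}\mu_e^2\Big)^{1/2}.$$

Since $\sum_\ell|X_\ell-\mu_\ell|\le2\sum_{i,j}|b_{ij}-\mu_{ij}|$, the third condition implies the first. ∎

The realized cells may remain far from their estimates, even when $B$ is close to $\mu$. Input-output analysts distinguish accuracy cell by cell from accuracy of the table in use, which Jensen [11] called holistic. The next corollary gives a guarantee of the second kind. Write

$$\|M\|=\max\Big\{\sum_i\Big|\sum_jm_{ij}z_j\Big|:\ |z_j|\le1\text{ for all }j\Big\}.$$

Then $\|X-B\|$ bounds the error in the total flow from any set of rows to any set of columns.

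COROLLARY 4. *We have*

$$E\|X-B\|\le2\Sigma+5\sqrt{N\Sigma}.\tag{14}$$

*Suppose further that $X$ is square, with row totals $u$ and column totals $v$, and that gross outputs $q$ satisfy $q_j\ge u_j$ and $q_j>v_j$ for all $j$. Let $\hat q$ be the diagonal matrix of $q$. For a change $f$ in final demand, put*

$$y=(I-X\hat q^{-1})^{-1}f,\qquad y^B=(I-B\hat q^{-1})^{-1}f.$$

*Simultaneously for all $f$ with $|f|\le q-u$ componentwise, the errors in forecast value added satisfy*

$$\sum_j(1-v_j/q_j)\,|y_j-y_j^B|\le\|X-B\|.$$

PROOF. We bound $X-\mu$ as in Gittens and Tropp [9]. Let $\eta_i$ be its rows and let $\epsilon_i$ be independent fair signs. For each admissible $z$, the mean of $|\eta_i\cdot z|$ is at most the standard deviation of the $i$-th row total. Symmetrization and the contraction principle [13] give

$$E\|X-\mu\|\le\sum_{\ell\text{ a row}}\sigma_\ell+2E\max_z\sum_i\epsilon_i\,\eta_i\cdot z
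\le\sum_{\ell\text{ a row}}\sigma_\ell+2\sum_{\ell\text{ a column}}\sigma_\ell.$$

By (4) and (12), $E\|B-\mu\|\le2\sqrt{\gamma N\Sigma}$. This proves (14).

Both coefficient matrices have column sums $v_j/q_j<1$, so both Leontief inverses exist and are nonnegative. Since $(I-B\hat q^{-1})q=q-u$, we have $|y^B|\le q$. Now

$$y-y^B=(I-X\hat q^{-1})^{-1}(X-B)\,\hat q^{-1}y^B.$$

The row vector $(1-v_j/q_j)_j$, multiplied by $(I-X\hat q^{-1})^{-1}$, is a row of ones. Taking absolute values and multiplying by this vector gives the assertion. ∎

Finally, when transactions are bounded, the compensating errors can be controlled in each individual cell.

COROLLARY 5. *Let $\mu_{ij}=r_ia_{ij}s_j$ with positive multipliers, and let the cells be finite sums of independent transactions with values in $[0,h]$. Then, for every cell,*

$$E|x_{ij}-b_{ij}|\le\sqrt{h\mu_{ij}}+50h(m+n).$$

PROOF. We work on the positive cells of $A$. Call an array *additive* if it is the sum of a row effect and a column effect. Regress the indicator of the chosen cell on the additive arrays by least squares with weights $\mu$, and call the residual $\varepsilon$. Then $\sum\mu\varepsilon^2\le\mu_{ij}$.

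Also $|\varepsilon|\le1$. Indeed, $\mu\varepsilon$ has zero row and column totals, so each of its nonzero cells lies on a simple cycle of cells along which the signs alternate. Additive arrays have alternating sum zero on a cycle. The sum of $|\varepsilon|$ on this cycle is therefore an alternating sum of the indicator, and is at most one.

As $X$ and $B$ have the same totals,

$$x_{ij}-b_{ij}=\sum\varepsilon(X-\mu)-\sum\varepsilon(B-\mu).$$

The first sum has mean zero and variance at most $h\sum\mu\varepsilon^2\le h\mu_{ij}$. By Corollary 2(i), it is enough to show that

$$\Big|\sum\varepsilon(B-\mu)\Big|\le4D(B\|\mu).\tag{15}$$

By continuity we may suppose that $B=\mu\exp\theta$ with $\theta$ additive. Let $\varepsilon'$ be the residual for the weights $B$. As before, $|\varepsilon'|\le1$. Since $\sum\varepsilon'B\theta=0$,

$$\Big|\sum\varepsilon'(B-\mu)\Big|=\Big|\sum\varepsilon'(B\theta-B+\mu)\Big|\le D(B\|\mu).$$

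The difference $z=\varepsilon-\varepsilon'$ is additive. Put $F=\sum|z|\,|B-\mu|$. The normal equations of the two regressions give

$$\sum(B+\mu)z^2=\sum(B-\mu)\,z\,(\varepsilon+\varepsilon')\le2F.$$

By Cauchy–Schwarz and (3),

$$F^2\le2F\sum\frac{(B-\mu)^2}{B+\mu}\le\frac83\,F\,D(B\|\mu).$$

The left side of (15) is therefore at most $D(B\|\mu)+F\le\frac{11}3D(B\|\mu)$. ∎

## REFERENCES

[1] BACHARACH, M., "Estimating Nonnegative Matrices from Marginal Data," *International Economic Review*, VI (1965), 294–310.

[2] CHANG, S., F. KOEHLER, Z. QU, J. LESKOVEC AND J. UGANDER, "Inferring Dynamic Networks from Marginals with Iterative Proportional Fitting," *International Conference on Machine Learning* (2024), arXiv:2402.18697.

[3] COVER, T. M. AND J. A. THOMAS, *Elements of Information Theory*, 2nd ed. (Hoboken: Wiley, 2006).

[4] CSISZÁR, I., "I-Divergence Geometry of Probability Distributions and Minimization Problems," *Annals of Probability*, III (1975), 146–58.

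[5] DEMING, W. E. AND F. F. STEPHAN, "On a Least Squares Adjustment of a Sampled Frequency Table When the Expected Marginal Totals Are Known," *Annals of Mathematical Statistics*, XI (1940), 427–44.

[6] DUAN, D., H. LYU AND W. POWELL, "Poisson Contingency Tables, Gibbs Permutations, and Entropic Optimal Transport," arXiv:2610.14616 (2026).

[7] ECKSTEIN, S. AND M. NUTZ, "Quantitative Stability of Regularized Optimal Transport and Convergence of Sinkhorn's Algorithm," *SIAM Journal on Mathematical Analysis*, LIV (2022), 5922–48.

[8] ESSEEN, C. G., "On the Kolmogorov–Rogozin Inequality for the Concentration Function," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, V (1966), 210–16.

[9] GITTENS, A. AND J. A. TROPP, "Error Bounds for Random Matrix Approximation Schemes," arXiv:0911.4108 (2009).

[10] HABERMAN, S. J., "Log-Linear Models and Frequency Tables with Small Expected Cell Counts," *Annals of Statistics*, V (1977), 1148–69.

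[11] JENSEN, R. C., "The Concept of Accuracy in Regional Input-Output Models," *International Regional Science Review*, V (1980), 139–54.

[12] LANDA, B., "Scaling Positive Random Matrices: Concentration and Asymptotic Convergence," arXiv:2012.06393 (2020).

[13] LEDOUX, M. AND M. TALAGRAND, *Probability in Banach Spaces* (Berlin: Springer, 1991).

[14] MONTANARI, A., "Estimating Random Variables from Random Sparse Observations," *European Transactions on Telecommunications*, XIX (2008), 385–403.

[15] PAELINCK, J. AND J. WAELBROECK, "Étude empirique sur l'évolution de coefficients 'input-output'," *Economie Appliquée*, XVI (1963), 81–111.
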